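# OPTIMAL ALLOCATION UNDER COVERABILITY: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagner and Stone studied the maximization of $\int_X e(x,q(x))\,d\mu x$ under a constraint on $\int_X q\,d\mu$, for integrands that are coverable by their concave envelopes. We give short, self-contained proofs of their results. For a measure of finite substance and an allocation with finite value and cost, the functional and pointwise multiplier rules are equivalent. If the measure is also nonatomic and the cost is interior, the pointwise rule characterizes optimality. For a nonatomic measure and compact intervals whose endpoints are admissible allocations of finite cost, optima exist. The main step rounds each rational number to the neighboring extremizing points of the envelope. When the measure is not σ-finite, the first two results use a measurability convention, without which the first is false.

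This note reproves Theorem 5, Corollary 6 and Theorem 8 of Wagner and Stone [10], under the same numbers. Their argument works with one-sided derivatives of the envelope and draws on several theorems of the companion paper [9]. Here we construct one sequence of allocations against which the pointwise rule can be tested (Lemma 4). Necessity then follows by changing an allocation on one or two sets, and existence by minimizing a convex function of one variable. The envelope is never differentiated, and nothing from [9] or [10] is assumed. Beyond basic integration theory, we use only Fubini's theorem and Sierpiński's intermediate value theorem. Remark 7 discusses the measurability convention, and Remark 9 records what is owed to earlier work.

The notation follows [10]. Let $\mu$ be a complete measure on a set $X$. Null sets are disregarded, so that "for $x\in X$" allows an exceptional null set. A function is *integrable* if its integral exists in $[-\infty,\infty]$, and *summable* if that integral is finite. We put $0\cdot(\pm\infty)=0$. Lebesgue measure on $\mathbb R$ is $\mathscr L$, and $\mu\times\mathscr L$ is the outer measure generated by measurable rectangles.

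For $x\in X$, let $Y(x)$ be a nonempty real interval, whose infimum $T(x)$ and supremum $U(x)$ are measurable extended real functions of $x$. Let $\Omega=\{(x,y):y\in Y(x)\}$ and $e:\Omega\to\mathbb R$. Denote by $\Xi$ the class of $q$ such that $q(x)\in Y(x)$ for $x\in X$ and both $q$ and $e(\cdot,q(\cdot))$ are measurable. Denote by $\Phi$ the subclass for which both are integrable. Whenever the right sides exist, write

$$E(q)=\int_X e(x,q(x))\,d\mu x,\qquad C(q)=\int_X q\,d\mu,\qquad L_\lambda(q)=E(q)-\lambda C(q),$$

and let $l_\lambda(x,y)=e(x,y)-\lambda y$, where $\lambda\in\mathbb R$.

An allocation $q^*\in\Phi$ is *optimal* if it maximizes $E$ among $q\in\Phi$ with $C(q)=C(q^*)$. It is *strongly optimal* if it does so among those with $C(q)\le C(q^*)$. The pair $(q^*,\lambda)$ satisfies the *functional multiplier rule* if $L_\lambda(q)\le L_\lambda(q^*)$ for every $q\in\Phi$ for which $L_\lambda(q)$ exists. It satisfies the *pointwise multiplier rule* if $q^*(x)$ maximizes $l_\lambda(x,\cdot)$ on $Y(x)$ for $x\in X$. A rule is satisfied *strongly* if in addition $\lambda\ge0$.

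The measure $\mu$ has *finite substance* if every measurable set of positive measure contains one of finite positive measure. It is *nonatomic* if every measurable set of positive measure splits into two such sets. Sierpiński's theorem [8] says that a finite nonatomic measure takes every value between zero and its total mass. We apply it to measures $f\,d\mu$, with $\mu$ nonatomic and $f\ge0$ summable.

A point $y$ is an *extremizing point* of a concave function $g$ on an interval if $(y,g(y))$ is not interior to a chord of the graph of $g$. By concavity, $y$ fails to be extremizing exactly when $g$ is affine on an open subinterval containing $y$.

*Assumption* 1. Throughout, $e$ is *coverable*: there is a function $m:\Omega\to\mathbb R$ such that

(i) $\Omega$ and $m$ are $\mu\times\mathscr L$ measurable;

(ii) for $x\in X$, $m(x,\cdot)$ is the least continuous concave majorant of $e(x,\cdot)$;

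(iii) for $x\in X$, $e(x,\cdot)=m(x,\cdot)$ at the extremizing points of $m(x,\cdot)$;

(iv) for $x\in X$, each $y\in Y(x)$ satisfies $z\le y\le z'$ for some extremizing points $z,z'$ of $m(x,\cdot)$.

We also adopt the following convention, which matters only when $\mu$ is not σ-finite.

(S) Either the measurability in (i) refers to the product σ-algebra, or $\mu$ is *saturated*, meaning that a set is measurable whenever its intersection with every measurable set of finite measure is measurable.

Every σ-finite measure is saturated, as is the measure given by a regular outer measure. Remark 7 treats the case in which (S) fails.

**LEMMA 2.** *Suppose $q,q^*\in\Phi$, $C(q^*)$ is finite, and $(q^*,\lambda)$ satisfies the pointwise multiplier rule. If $E(q^*)$ or $C(q)$ is finite, then*

$$E(q)\le E(q^*)+\lambda[C(q)-C(q^*)].\tag{1}$$

*Proof.* Integrate $e(x,q(x))\le e(x,q^*(x))+\lambda[q(x)-q^*(x)]$. Both terms on the right are integrable, and one of them is summable.

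**LEMMA 3.** *Let $P\subset\{T<U\}$ be measurable, and let $p$ be measurable on $P$, with $p(x)\in Y(x)$. Then $m(\cdot,p(\cdot))$ is measurable on $P$.*

*Proof.* If $\mu$ is σ-finite on $P$, Fubini's theorem gives a countable dense $D\subset\mathbb R$ such that $m(\cdot,y)$ is measurable on $P\cap\{T<y<U\}$ for each $y\in D$. Under the first alternative of (S), any countable dense $D$ has this property. Under the second, we may assume $\mu(P)<\infty$. So we may suppose that $D$ exists.

Enumerate $D$, and let $s_k(x)$ be its first member lying in $(T(x),U(x))$ and within $1/k$ of $p(x)$. Then $s_k$ is measurable and countably valued, so $m(\cdot,s_k(\cdot))$ is measurable. By continuity, these functions converge to $m(\cdot,p(\cdot))$.

**LEMMA 4.** *If $\Xi$ is nonempty, there are $p_1,p_2,\ldots\in\Xi$ such that, for $x\in X$, we have $\inf_n p_n(x)=T(x)$, $\sup_n p_n(x)=U(x)$, and*

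$$\sup_n l_\lambda(x,p_n(x))=\sup_{y\in Y(x)}l_\lambda(x,y)\quad\text{for all }\lambda\in\mathbb R.\tag{2}$$

*Proof.* Fix $q_0\in\Xi$ and a rational $r$. Call an interval $(u,w)$ with rational endpoints *flat at $x$* if $T(x)<u<r<w<U(x)$ and

$$2m\bigl(x,\tfrac12(u+w)\bigr)=m(x,u)+m(x,w).$$

This equation says that $m(x,\cdot)$ is affine on $(u,w)$. By Lemma 3, applied to constants, each interval is flat on a measurable set of $x$.

When $T(x)<r<U(x)$, let $J(x)$ be the union of $\{r\}$ and the intervals flat at $x$, and put

$$a_r(x)=\inf J(x),\qquad b_r(x)=\sup J(x).$$

Elsewhere put $a_r=b_r=q_0$. There are only countably many intervals, so $a_r$ and $b_r$ are measurable.

Suppose $T(x)<r<U(x)$. We claim that $a_r(x)$ and $b_r(x)$ are extremizing points of $m(x,\cdot)$. If no interval is flat, both equal $r$, which is then extremizing. Otherwise $J(x)$ is an open interval on which $m(x,\cdot)$ is affine, since the flat intervals overlap around $r$. It contains no extremizing point, so Assumption 1(iv), with $y=r$, places both of its endpoints in $Y(x)$. If an endpoint were not extremizing, $m(x,\cdot)$ would be affine around that endpoint, and some flat interval would reach beyond $J(x)$. This proves the claim.

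By Assumption 1(iii), $e$ and $m$ agree at these two points. Hence $a_r,b_r\in\Xi$, by Lemma 3. Since $m(x,\cdot)$ is affine between the two points,

$$m(x,r)-\lambda r\le\max\{l_\lambda(x,a_r(x)),\,l_\lambda(x,b_r(x))\}.$$

Let $(p_n)$ list all the $a_r$ and $b_r$. If $T(x)<U(x)$, the last inequality and the continuity of $m(x,\cdot)$ give

$$l_\lambda(x,y)\le m(x,y)-\lambda y\le\sup_n l_\lambda(x,p_n(x))\quad\text{for }y\in Y(x),$$

which is (2). The other two assertions follow from $a_r(x)\le r\le b_r(x)$. If $T(x)=U(x)$, then $Y(x)=\{q_0(x)\}$ and all three are trivial.

**THEOREM 5.** *Let $\mu$ have finite substance and let (S) hold. Suppose $q^*\in\Phi$, $E(q^*)$ and $C(q^*)$ are finite, and $\lambda\in\mathbb R$. Then $(q^*,\lambda)$ satisfies (strongly satisfies) the functional multiplier rule if and only if it satisfies (strongly satisfies) the pointwise multiplier rule.*

*Proof.* Under the pointwise rule, (1) reads $E(q)\le L_\lambda(q^*)+\lambda C(q)$. This gives $L_\lambda(q)\le L_\lambda(q^*)$ whenever $L_\lambda(q)$ exists.

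For the converse, take $(p_n)$ from Lemma 4 and put

$$c_n=p_n-q^*,\qquad d_n=e(\cdot,p_n(\cdot))-e(\cdot,q^*(\cdot)).$$

By (2), the pointwise rule is equivalent to

$$d_n\le\lambda c_n\quad\text{a.e., for every }n.\tag{3}$$

If (3) fails, then some set $\{d_n>\lambda c_n\}$ contains a set $P$ of finite positive measure on which $c_n$ and $d_n$ are bounded. Replace $q^*$ by $p_n$ on $P$. The resulting $q$ lies in $\Phi$, and

$$L_\lambda(q)-L_\lambda(q^*)=\int_P(d_n-\lambda c_n)\,d\mu>0.$$

So the functional rule fails. The strong versions add the same condition $\lambda\ge0$ to both sides.

**COROLLARY 6.** *Let $\mu$ and $q^*$ be as in Theorem 5, with $\mu$ nonatomic and $C(T)<C(q^*)<C(U)$. Then $q^*$ is optimal (strongly optimal) if and only if $(q^*,\lambda)$ satisfies (strongly satisfies) the pointwise multiplier rule for some $\lambda\in\mathbb R$.*

*Proof.* Sufficiency is immediate from (1). Suppose $q^*$ is optimal, and with $c_n,d_n$ as above define

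$$\alpha=\sup_n\ \operatorname*{ess\,sup}_{\{c_n>0\}}\frac{d_n}{c_n},\qquad \beta=\inf_n\ \operatorname*{ess\,inf}_{\{c_n<0\}}\frac{d_n}{c_n}.$$

The sets $\{q^*<U\}$ and $\{q^*>T\}$ have positive measure. By Lemma 4 they are $\bigcup_n\{c_n>0\}$ and $\bigcup_n\{c_n<0\}$, respectively. Hence $\alpha>-\infty$ and $\beta<\infty$.

Suppose $\beta<t<\alpha$. Then there are indices $i,j$ and sets $P,Q$ of positive measure such that

$$c_i>0,\quad d_i>tc_i\quad\text{on }P,\qquad\qquad c_j<0,\quad d_j>tc_j\quad\text{on }Q.$$

Shrink the sets so that they have finite positive measure, $c_i,d_i$ are bounded on $P$, and $c_j,d_j$ are bounded on $Q$. We may also make them disjoint, by splitting $P\cap Q$ if it has positive measure. By Sierpiński's theorem, we may shrink one of them further so that

$$\int_Pc_i\,d\mu=-\int_Qc_j\,d\mu>0.$$

Replace $q^*$ by $p_i$ on $P$ and by $p_j$ on $Q$. This leaves $C$ unchanged and increases $E$ by

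$$\int_Pd_i\,d\mu+\int_Qd_j\,d\mu>t\left(\int_Pc_i\,d\mu+\int_Qc_j\,d\mu\right)=0,$$

contrary to optimality. Thus $\alpha\le\beta$, and both are finite. Since $d_n=0$ wherever $c_n=0$, (3) holds with $\lambda=\beta$.

If $\beta<0$, choose $j$ and $Q$ as above with $t=0$. Replacing $q^*$ by $p_j$ on $Q$ alone lowers $C$ and raises $E$. So $\beta\ge0$ when $q^*$ is strongly optimal.

*Remark* 7. Convention (S) enters only through Lemma 3. Without it, that lemma still holds on each set of finite measure. The $p_n$ are defined pointwise, so $c_n$ and $d_n$ are measurable on each such set. In the last two proofs, read "has positive measure" as "contains a measurable set of finite positive measure," and interpret the essential bounds accordingly. The arguments remain valid, because $q^*$ is changed only on sets of finite measure. They show that the set on which the pointwise rule fails meets every set of finite measure in a null set. It is therefore null whenever it is measurable.

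The proof in [10] relies on such measurability too: it applies Lemma 4(iv) of that paper, which assumes σ-finiteness, to all of $X$. An example shows that the issue cannot be avoided.

Let $X=[0,1]^2$. Call $A\subset X$ measurable if its vertical sections are Lebesgue measurable and either $A$ or $X-A$ meets only countably many vertical lines. Let $\mu(A)$ be the sum of the Lebesgue measures of those sections. Then $\mu$ is complete and has finite substance. The set $N=[0,1]\times\{0\}$ is not null, but it meets each set of finite measure in a null set. Consequently $N\times\mathbb R$ meets each set of finite $\mu\times\mathscr L$ measure in a null set, and is $\mu\times\mathscr L$ measurable.

Take $Y(x)=[0,1]$ and $e(x,y)=m(x,y)=y\,1_N(x)$, so that Assumption 1 holds. Every measurable subset of $N$ is countable, so $E$ vanishes on $\Xi$. Thus $q^*=0$ and $\lambda=0$ satisfy the functional rule, while the pointwise rule fails throughout $N$.

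**THEOREM 8.** *Suppose $\mu$ is nonatomic, $Y(x)$ is compact for $x\in X$, $T,U\in\Phi$, and $-\infty<C(T)\le v\le C(U)<\infty$. Then there is an optimal $q^*\in\Phi$ with $C(q^*)=v$, and $E$ attains its maximum over $\{p\in\Phi:C(p)\le v\}$ at some $p^*$.*

*Proof.* Every member of $\Xi$ is summable. Also $\mu$ is σ-finite on $\{T<U\}$, so Lemmas 3 and 4 hold without (S).

If $f,g\in\Xi$, $f\le g$, and $C(f)\le v\le C(g)$, apply Sierpiński's theorem to $(g-f)\,d\mu$. It gives $q\in\Xi$, equal to $g$ on a measurable set and to $f$ elsewhere, with $C(q)=v$. Call $q$ a *splice* of $f$ and $g$.

If $E=-\infty$ throughout $\Phi$, a splice of $T$ and $U$ lies in $\Phi$ and serves as both $q^*$ and $p^*$. So assume $E(\hat q)>-\infty$ for some $\hat q\in\Phi$. Then any $q\in\Xi$ which maximizes $l_\lambda$ pointwise belongs to $\Phi$, because

$$e(\cdot,q(\cdot))\ge e(\cdot,\hat q(\cdot))+\lambda(q-\hat q).$$

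By (1), such a $q$ is optimal. It is strongly optimal if $\lambda\ge0$, and it maximizes $E$ over all of $\Phi$ if $\lambda=0$.

Define

$$H(x,\lambda)=\max_{y\in Y(x)}[m(x,y)-\lambda y],$$

and let $f_\lambda(x)$ and $g_\lambda(x)$ be the least and greatest maximizers. Both are extremizing, since an affine function with an interior maximum is constant. By Assumption 1(iii), both maximize $l_\lambda(x,\cdot)$, with maximum value $H(x,\lambda)$. Hence $H(\cdot,\lambda)$ is measurable by (2).

For $\delta>0$, the definition of $H$ gives

$$-f_\lambda(x)\le\frac{H(x,\lambda+\delta)-H(x,\lambda)}{\delta}\le-f_{\lambda+\delta}(x).$$

As $\delta\downarrow0$, each limit point of $f_{\lambda+\delta}(x)$ maximizes $m(x,y)-\lambda y$, and so is at least $f_\lambda(x)$. The right derivative of $H(x,\cdot)$ at $\lambda$ is therefore $-f_\lambda(x)$. By symmetry, the left derivative is $-g_\lambda(x)$. It follows that $f_\lambda$ is measurable, and so is $e(\cdot,f_\lambda(\cdot))=H(\cdot,\lambda)+\lambda f_\lambda$. The same holds for $g_\lambda$. Thus $f_\lambda,g_\lambda\in\Xi$.

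If $v=C(T)$, take $q^*=p^*=T$. If $v=C(U)$, take $q^*=U$ and $p^*=f_0$. Otherwise consider

$$G(\lambda)=\lambda v+\int_X[H(x,\lambda)-H(x,0)]\,d\mu x.$$

The function $H(x,\cdot)$ is convex, with Lipschitz constant $|T(x)|+|U(x)|$, which is summable. So $G$ is finite and convex. By dominated convergence, its right and left derivatives are

$$G^+(\lambda)=v-C(f_\lambda),\qquad G^-(\lambda)=v-C(g_\lambda).$$

Since $m(x,\cdot)$ is bounded, $H(x,\lambda)/\lambda$ tends to $-T(x)$ as $\lambda\to\infty$ and to $-U(x)$ as $\lambda\to-\infty$. The corresponding limits of $G(\lambda)/\lambda$ are $v-C(T)>0$ and $v-C(U)<0$. Hence $G$ attains its minimum at some $\lambda_0$, and there

$$C(f_{\lambda_0})\le v\le C(g_{\lambda_0}).$$

A splice $q^*$ of $f_{\lambda_0}$ and $g_{\lambda_0}$ maximizes $l_{\lambda_0}$ pointwise. It is therefore optimal, and $C(q^*)=v$.

Finally, if $C(f_0)\le v$, take $p^*=f_0$. If not, then $G^+(0)<0$, so $\lambda_0>0$ and we may take $p^*=q^*$.

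*Remark* 9. The statements above and the notion of coverability are due to Wagner and Stone [10]. The point $b_r(x)$ is their $\psi(x,r)$, and their existence proof also splices the least and greatest maximizers. Their necessity proof starts from $q^*(x)$, constructs an improvement from the derivatives of $m$, and then treats separately the set where $e<m$ at $q^*$. Rounding rational constants replaces both steps, along with the measurability arguments for those derivatives and for subgraphs. The proofs of Corollary 6 and Theorem 8 given here also dispense with the convexity of the range of $(C,E)$ and the concavity of the value function, which [10] takes from [9].

Several ingredients are classical. Lemma 2 is the sufficiency argument of Everett [3], and Lemma 3 is the usual argument for Carathéodory functions. Testing against countably many measurable selections is the idea of a Castaing representation [2], and it underlies the interchange of integration and optimization in [7, Theorem 14.60]. The derivative formula for $H$ and the minimization of $G$ are standard convex duality [6].

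Related multiplier and existence theorems, under other hypotheses, appear in Zahl [11], Aumann and Perles [1], and Reichlin [5]. The closest later work we know is that of Liang, Liu and Zhang [4], on nondecreasing upper semicontinuous integrands over a probability space. They also use neighboring points of contact, or near contact, with the envelope. Their Lemma 2 obtains a multiplier by an exchange like the one in Corollary 6, applied to derivatives of a concave integrand. Applying the exchange to the chord slopes $d_n/c_n$ makes it unnecessary to solve a concave problem first.
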